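# Testing mutual independence via distance covariance: a necessary and sufficient condition for the normal limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Zhang and Shao test the mutual independence of $p$ variables with a studentized sum of pairwise sample distance covariances. They obtain a standard normal null limit under a second moment condition. In this paper we determine exactly when this limit holds. The marginal distributions may be arbitrary, unequal and dependent on the sample size $n$, and $p\ge2$ is unrestricted. The limit is standard normal if and only if an explicit Lindeberg type ratio of sample quasi-ranges tends to zero in probability. For identically distributed components we find the exact tail condition under which the limit holds for every diverging dimension; it is weaker than a finite mean. For Cauchy tails with $\log p/\log n\to\delta$, the limit is normal with variance $1-2/(2+\delta)^2$. For tail index below one, the statistic tends to zero.

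## 1 Introduction

Mutual independence underlies many procedures in multivariate analysis, and it often has to be checked on data that are both high dimensional and heavy tailed. Let $W_1,\dots,W_n$ be independent copies of $W=(W^{(1)},\dots,W^{(p)})$, and consider
$$H_0:\ W^{(1)},\dots,W^{(p)}\text{ are mutually independent.}$$

The classical $\mathcal L_2$ type test of Schott (2005) sums squared Pearson correlations. Its behavior for i.i.d. entries with regularly varying tails has been worked out recently. Li, Pan, Xie and Zhou (2024) located the boundary of the usual normal limit at tail index three. Chen, Pan and Wang (2026) and Heiny, Hu and Seo (2026) described the limits beyond that boundary. Rank based tests, such as those of Leung and Drton (2018) and Drton, Han and Shi (2020), avoid tail conditions by discarding the magnitudes of the data.

To detect non-monotone dependence, Yao, Zhang and Shao (2018) used the distance covariance of Székely, Rizzo and Bakirov (2007). Their statistic is
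$$\hat D_n=\frac{\binom n2^{1/2}\sum_{l<m}dCov_n^2(W^{(l)},W^{(m)})}{\hat S},\qquad \hat S^2=\sum_{l<m}dCov_n^2(W^{(l)})\,dCov_n^2(W^{(m)}).$$
Their main result is that $\hat D_n\to N(0,1)$ under $H_0$, provided that $n,p\to\infty$ and
$$\frac{\sum_l(E|W^{(l)}-EW^{(l)}|)^4+n^{-1}\sum_l\operatorname{var}(W^{(l)})^2}{\{\sum_l dCov^2(W^{(l)})\}^2}\to0.\tag{A1}$$
Li, Wang and Yao (2024) proved a normal limit for a scale invariant statistic built on distance correlations, again under moment conditions. Gao, Fan, Lv and Shao (2021) treated the related problem of independence between two high dimensional vectors. To our knowledge, no necessary condition is available for $\hat D_n$, and its high dimensional limit is unknown when the variances are infinite.

Our contributions are as follows.

1. We give a necessary and sufficient condition for $\hat D_n\to N(0,1)$, with no assumption besides $H_0$ (Theorem 3.1).
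2. We replace (A1) by a weaker population condition that allows infinite means (Theorem 3.2).
3. For a common marginal law, we characterize when the standard normal limit holds for all $p\to\infty$ (Theorem 3.3(i)).
4. We find the limit for Cauchy tails and for regularly varying tails of index below one, where the test can be conservative (Theorem 3.3(ii) and (iii)).

Section 2 expresses the statistic through sample spacings. Section 3 states the results and Section 4 concludes. All proofs are in the supplementary material below. Limits are taken as $n\to\infty$, and both $p\ge2$ and the law of $W$ may depend on $n$. We put $\hat D_n=0$ when $\hat S=0$.

## 2 Preliminary: Distance Covariance and Spacings

Write $(r)_k=r(r-1)\cdots(r-k+1)$. For symmetric $n\times n$ matrices with zero diagonal, let $\langle A,B\rangle=\sum_{i\ne j}A_{ij}B_{ij}$. Those with zero row sums form a space $\mathcal H$ of dimension $d=n(n-3)/2$. The orthogonal projection onto $\mathcal H$ is the $\mathcal U$-centering of Székely and Rizzo (2014),
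$$\widetilde A_{ij}=A_{ij}-\frac{A_{i\cdot}+A_{j\cdot}}{n-2}+\frac{A_{\cdot\cdot}}{(n-1)_2},\qquad i\ne j,$$
where a dot denotes summation. If $A_l=(|W_i^{(l)}-W_j^{(l)}|)_{i,j}$, then
$$dCov_n^2(W^{(l)},W^{(m)})=\frac{\langle\widetilde A_l,\widetilde A_m\rangle}{n(n-3)},$$
and $dCov_n^2(W^{(l)})$ is the case $m=l$.

A permutation acts on $\mathcal H$ by relabeling rows and columns. For a uniform permutation $\pi$ and $A,A',B,B'\in\mathcal H$,
$$E\langle A,\pi B\rangle=0,\qquad E\langle A,\pi B\rangle\langle A',\pi B'\rangle=d^{-1}\langle A,A'\rangle\langle B,B'\rangle.\tag{2.1}$$
Indeed, index pairs sharing two, one or no indices contribute $2/(n)_2$, $4/(n)_3$ and $4/(n)_4$ to the coefficient, and these add up to $1/d$. See Zhang (2026) for a general permutation covariance formula.

For $S\subset\{1,\dots,n\}$, let $e_S$ have off-diagonal entries $1\{i,j\in S\}$, and call $c_S=\widetilde{e_S}$ a *cut*. Then $c_S=c_{S^c}$, and $c_S=0$ if $|S|\le1$. If $|S|=r$, the entries of $c_S$ with two, one or no indices in $S$ are
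$$\frac{(n-r)_2}{(n-1)_2},\qquad-\frac{(r-1)(n-r-1)}{(n-1)_2},\qquad\frac{(r)_2}{(n-1)_2}.\tag{2.2}$$
If also $|S'|=s$ and $|S\cap S'|=N$, then
$$\langle c_S,c_{S'}\rangle=(N)_2-\frac{2(r-1)(s-1)}{n-2}N+\frac{(r)_2(s)_2}{(n-1)_2}.\tag{2.3}$$
In particular, the cuts $c_r=c_{\{1,\dots,r\}}$ satisfy
$$\langle c_r,c_s\rangle=(r)_2(n-s)_2/(n-1)_2\ge0,\qquad r\le s.\tag{2.4}$$

Let $\mathcal O$ be the $\sigma$-field generated by the order statistics $W^{(l)}_{(r)}$ of all the components. Define
$$g_{lr}=W^{(l)}_{(r+1)}-W^{(l)}_{(r)},\qquad v_l=\sum_{r=2}^{n-2}g_{lr}c_r,\qquad\Sigma^2=\sum_{l<m}\|v_l\|^2\|v_m\|^2.$$
The distance between two observations is the sum of the spacings between them. Hence $\widetilde A_l=-2\pi_lv_l$, where $\pi_l$ records the ordering of component $l$, with ties broken at random. Under $H_0$ the $\pi_l$ are independent and uniform given $\mathcal O$, and
$$\hat D_n=\Big(\frac{n-1}{n-3}\Big)^{1/2}\frac{\sqrt d}{\Sigma}\sum_{l<m}\langle v_l,\pi_l^{-1}\pi_mv_m\rangle.\tag{2.5}$$

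If $F_l$ is the distribution function of $W^{(l)}$, then (2.4) and Tonelli's theorem give
$$a_l:=E\,dCov_n^2(W^{(l)})=8\iint_{s<t}F_l(s)^2\{1-F_l(t)\}^2\,ds\,dt\in[0,\infty].\tag{2.6}$$
When the mean is finite, $a_l=dCov^2(W^{(l)})$. This integral and the spacing representation of the sample distance variance are due to Edelmann, Richards and Vogel (2020).

## 3 The Null Distribution

### 3.1 Asymptotic analysis for arbitrary marginals

For integers $1\le j,k\le\log_2(n/2)$ and for $l<m$, put
$$R_{lj}=W^{(l)}_{(n+1-2^j)}-W^{(l)}_{(2^j)},\qquad y^{lm}_{jk}=\frac{2^{j+k}R_{lj}R_{mk}}{B},\qquad\theta_{jk}=\min\Big(1,\frac{2^{j+k}}n\Big).$$
The $R_{lj}$ are sample quasi-ranges, and $B^2=\sum_{l<m}\sum_{j,k}(2^{j+k}R_{lj}R_{mk})^2$. Define
$$\Lambda_n=\sum_{l<m}\sum_{j,k}(y^{lm}_{jk})^2\min\Big(1,\frac{y^{lm}_{jk}}{\theta_{jk}}\Big).$$
We set $\Lambda_n=1$ if $B=0$, which happens exactly when $\hat S=0$.

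**Theorem 3.1.** *Under $H_0$, $\hat D_n\stackrel{d}{\to}N(0,1)$ if and only if $\Lambda_n\to0$ in probability.*

To interpret $\Lambda_n$, consider the observations that are among the roughly $2^j$ most extreme in component $l$ and also among the roughly $2^k$ most extreme in component $m$. The number $(y^{lm}_{jk})^2$ measures the share of the variance due to such coincidences. When $2^{j+k}<n$ they are rare, and this share is carried by jumps of size $y^{lm}_{jk}/\theta_{jk}$.

The theorem concerns the unconditional law of $\hat D_n$. It does not assume that single components or pairs are negligible, or that $\hat S$ is concentrated.

**Remark 3.1.** The proof uses only that the $p$ data columns are independent and that each is exchangeable. It therefore applies after column $l$ is divided by $\|v_l\|$, which turns $\hat D_n$ into a normalized sum of bias corrected distance correlations. In that case $y^{lm}_{jk}\le C/p$, so $\Lambda_n\le Cn/p$. This version is thus asymptotically standard normal for all continuous marginals whenever $p/n\to\infty$.

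We next give a condition on the population. Let $\mu_l$ be a median of $W^{(l)}$. For $i\ne j$ put
$$M^{(l)}_{ij}=\min(|W_i^{(l)}-\mu_l|,|W_j^{(l)}-\mu_l|)\,1\{(W_i^{(l)}-\mu_l)(W_j^{(l)}-\mu_l)>0\},$$
and write $M_l=M^{(l)}_{12}$. Section S.6 shows that
$$EM_l^2\le a_l\le4EM_l^2.\tag{3.1}$$

**Assumption L.** The sum $A=\sum_la_l$ is positive and finite, $\max_la_l/A\to0$, and for every $\varepsilon>0$,
$$A^{-1}\sum_lE\big[M_l^2\,1\{M_l^2>\varepsilon nA\}\big]\to0.$$

**Theorem 3.2.** *Let $S^2=\sum_{l<m}a_la_m$. Under $H_0$ and Assumption L, $\hat S^2/S^2\to1$ in probability. Moreover, $\hat D_n$ and the infeasible statistic $D_n=\hat S\hat D_n/S$ converge in distribution to $N(0,1)$.*

Condition (A1) implies Assumption L. Indeed, $M_l^2\le|W_1^{(l)}-\mu_l||W_2^{(l)}-\mu_l|$ gives
$$a_l\le4(E|W^{(l)}-EW^{(l)}|)^2,\qquad EM_l^4\le4\operatorname{var}(W^{(l)})^2.$$
So (A1) yields $\sum_la_l^2=o(A^2)$ and $\sum_lEM_l^4=o(nA^2)$. Theorem 3.2 therefore contains Theorems 3.1 and 3.2 and Corollary 3.1 of Yao, Zhang and Shao.

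### 3.2 Asymptotic analysis under heavy tails

Suppose now that all components have the law of a fixed nondegenerate variable $X$ with median $\mu$. Let
$$G(t)=P(|X-\mu|>t),\qquad L(x)=\int_0^xtG(t)^2\,dt.$$

**Theorem 3.3.** *Assume $H_0$.*

*(i) $\hat D_n\stackrel d\to N(0,1)$ for every sequence $p=p_n\to\infty$ if and only if*
$$L(x^2)/L(x)\to1\qquad\text{as }x\to\infty.\tag{3.2}$$

*(ii) Suppose that $tP(X>t)\to\kappa_+$ and $tP(X<-t)\to\kappa_-$ as $t\to\infty$, with $0<\kappa_++\kappa_-<\infty$. If $p\to\infty$ and $\log p/\log n\to\delta\in[0,\infty]$, then*
$$\hat D_n\stackrel d\to N\Big(0,\ 1-\frac2{(2+\delta)^2}\Big).$$

*(iii) If $G$ is regularly varying with index $-\alpha$, where $0<\alpha<1$, and $p\to\infty$, then $\hat D_n\to0$ in probability.*

A finite mean gives $L(\infty)<\infty$ and hence (3.2), whereas (A1) requires a finite variance. If $G(t)\asymp t^{-1}(\log t)^{-b}$, then (3.2) holds exactly when $b\ge1/2$.

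For Cauchy data with $p\asymp n$, the limiting variance is $7/9$, so the nominal 5% test has limiting size about 3.1%. The nominal level is restored when $p$ grows faster than every power of $n$.

## 4 Conclusion

The marginal quasi-ranges decide whether the distance covariance statistic has a standard normal null limit. Among regularly varying laws the transition is at tail index one, compared with three for Schott's statistic. We have not studied rates of convergence or power under heavy tails. The test for banded dependence would need a different argument, since its null hypothesis does not allow the components to be permuted separately.

## Supplementary Material

Throughout, $n$ is large. The letters $c,C$ denote positive constants that do not depend on $n$ or $p$.

### S.1 Arrays and basic estimates

For $2\le r\le n-2$ let $r^*=\min(r,n-r)$. The *level* of $r$ is the $j$ for which $r\in I_j:=\{r:2^j\le r^*<2^{j+1}\}$. Its *side* records whether $r\le n/2$. For every cut of level $j$, the smaller of the two defining sets lies in
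$$\Omega_j=\{a:\min(a,n+1-a)<2^{j+1}\},\qquad|\Omega_j|\le2^{j+2}.$$

An *array* is a family $\gamma=(\gamma_{rs})_{2\le r,s\le n-2}$ of nonnegative numbers. Its *cells* are the sets $I_j\times I_k$. For a uniform permutation $\pi$, define
$$h_\gamma=\sqrt d\sum_{r,s}\gamma_{rs}\langle c_r,\pi c_s\rangle,\qquad x_{jk}=2^{j+k}\sum_{(r,s)\in I_j\times I_k}\gamma_{rs},\qquad\rho_{jk}=\frac{x_{jk}}{\theta_{jk}}.$$
Put $|\gamma|^2=\sum x_{jk}^2$ and $\rho(\gamma)=\max\rho_{jk}$. For a collection of cells $(j_u,k_u)$, write
$$\mathrm{osc}=(\max j_u-\min j_u)+(\max k_u-\min k_u).$$

**Lemma S.1.** *Let $\gamma,\gamma'$ be arrays, and let $z=\sum x_{jk}\theta_{jk}$ be computed from $\gamma$.*

*(a) $Eh_\gamma=0$, $Eh_\gamma h_{\gamma'}\ge0$ and $Eh_\gamma^2\asymp|\gamma|^2$.*

*(b) $E|h_\gamma|\le Cz$.*

*(c) If $|\gamma|\le C$ and $\gamma$ vanishes on the cells with $\theta_{jk}=1$, then the negative part satisfies $E(h_\gamma)_-^4\le C(z+z^4)$.*

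*Proof.* (a) By (2.4), $0\le\langle c_r,c_{r'}\rangle\le C2^{j+j'-|j-j'|}$ for $r\in I_j$ and $r'\in I_{j'}$. The inner product is at least $c4^j$ when $r,r'$ have the same level $j$ and the same side. Now apply (2.1). For the lower bound, split each cell into four parts by sides and keep only the products within a part.

(b) Taking expectations of the three terms of (2.3) separately gives
$$E|\langle c_S,\pi c_{S'}\rangle|\le C(|S|)_2(|S'|)_2/n^2.\tag{S.1}$$
Together with (2.1), this yields $\sqrt d\,E|\langle c_r,\pi c_s\rangle|\le Cr^*s^*\min(1,r^*s^*/n)$. Summing proves (b).

(c) Apply (2.3) to the smaller sets. Only its middle term is negative, so $(h_\gamma)_-\le C\sum x_{jk}N_{jk}$, where $N_{jk}=|\Omega_j\cap\pi\Omega_k|$. Any $i$ distinct events of the form $\{\pi b=a\}$ have joint probability at most $1/(n)_i$. Hence
$$E\prod_{u=1}^4N_{j_uk_u}\le C\sum_{\sigma}\prod_{\beta\in\sigma}n^{-1}2^{\min_\beta j+\min_\beta k},$$
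where $\sigma$ runs over the partitions of $\{1,2,3,4\}$. For a block $\beta$ of size $i$,
$$n^{-1}2^{\min_\beta j+\min_\beta k}\prod_{u\in\beta}x_u\le2^{-\mathrm{osc}_\beta/4}\prod_{u\in\beta}x_u\theta_u^{1/i}\le2^{-\mathrm{osc}_\beta/4}\sum_{u\in\beta}x_u^i\theta_u.$$
Summing over the cells gives at most $Cz$ for each block. ∎

The argument for (a) also shows that $\|v_l\|^2\asymp\sum_j(2^j\sum_{r\in I_j}g_{lr})^2$.

### S.2 Reduction to independent pairs

Let $\pi_{lm}$, $l<m$, be independent uniform permutations, independent of $\mathcal O$. For an $\mathcal O$-measurable system of arrays $\gamma=(\gamma^{lm})$, put
$$T(\gamma)=\sum_{l<m}h_{\gamma^{lm}}(\pi_{lm}),\qquad|\gamma|^2=\sum_{l<m}|\gamma^{lm}|^2,\qquad\rho(\gamma)=\max_{l<m}\rho(\gamma^{lm}).$$
Let $\hat\gamma^{lm}_{rs}=g_{lr}g_{ms}/\Sigma$, with $\hat\gamma=0$ if $\Sigma=0$, and let $T=T(\hat\gamma)$. On $\{\Sigma>0\}$ we have $\operatorname{var}(T\mid\mathcal O)=1$ and $|\hat\gamma|\asymp1$.

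**Lemma S.2.** *$\hat D_n$ and $T$ have the same limits in distribution.*

*Proof.* We use the multiplicity argument of Gowers (2008). For $n\ge5$, every irreducible representation of $S_n$ other than the trivial and sign representations has dimension at least $n-1$ (James and Kerber, 1981).

Condition on $\mathcal O$ and assume $\Sigma>0$. Write $h_{lm}=h_{\hat\gamma^{lm}}$, $\sigma_{lm}^2=\sigma_{ml}^2=Eh_{lm}^2$ and $\sigma_l^2=\sum_{m\ne l}\sigma_{lm}^2$. Let $f=e^{ith_{lm}}-Ee^{ith_{lm}}$.

The operator on $L^2(S_n)$ with kernel $f(\pi^{-1}\pi')$ has Hilbert–Schmidt norm at most $|t|\sigma_{lm}$. It commutes with left translations and annihilates constants. On the orthogonal complement of the constants and the sign function, each singular value has multiplicity at least $n-1$.

Its eigenvalue on the sign function is $\frac12E[\{f(\pi)-f(\pi\tau)\}\operatorname{sgn}\pi]$, for any transposition $\tau$. Let $\tau$ exchange the two rows of $v_m$ with smallest norm. Then $\|v_m-\tau v_m\|^2\le C\|v_m\|^2/n$, so by (2.1) this eigenvalue has modulus at most $C|t|\sigma_{lm}/\sqrt n$. The operator norm is therefore at most $C|t|\sigma_{lm}/\sqrt n$.

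Let $U$ be any partial sum of $\sum_{a<b}h_{ab}(\pi_a^{-1}\pi_b)$ that omits the pair $(l,m)$. Given all permutations except $\pi_l$ and $\pi_m$, the variable $e^{itU}$ is a constant of modulus one times $e^{itU_l(\pi_l)}e^{itU_m(\pi_m)}$. Here $EU_l^2\le\sigma_l^2$ and $EU_m^2\le\sigma_m^2$, because the summands are uncorrelated. Since $f$ has mean zero, we may subtract one from each of the two factors. Thus
$$|E f(\pi_l^{-1}\pi_m)e^{itU}|\le C|t|^3n^{-1/2}\sigma_{lm}\sigma_l\sigma_m.$$
Remove the pairs one at a time. By Cauchy–Schwarz, $\sum_{l<m}\sigma_{lm}\sigma_l\sigma_m\le2$. So the conditional characteristic functions of $\sum h_{lm}(\pi_l^{-1}\pi_m)$ and of $T$ differ by at most $C|t|^3/\sqrt n$. Now use (2.5). ∎

### S.3 Higher moments

The expansion over index patterns below is the classical method for permutation moments, going back to Daniels (1944). We need bounds for it that are uniform over all levels.

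**Lemma S.3.** *Fix $q\ge2$ and $K\ge1$. Let $\gamma_1,\dots,\gamma_q$ be arrays with $\rho(\gamma_u)\le K$ and $|\gamma_u|\le\bar x\le K$, and write $h_u=h_{\gamma_u}$. The following hold with $C=C(q,K)$.*

*(a) $|E\prod_uh_u|\le C\bar x^2$.*

*(b) Suppose that $\rho(\gamma_u)\le\varepsilon\le1$ for every $u$, or that $q=4$ and this holds for at least one $u$. Then*
$$\Big|E\prod_uh_u-\sum_{\text{pairings}}\ \prod_{\{u,u'\}}Eh_uh_{u'}\Big|\le C(\varepsilon^{1/3}+n^{-1/3})\bar x^2.$$

*Proof. Expansion.* Regard $1,\dots,q$ as edges, each with two ends. A partition $\Gamma$ of the $2q$ ends defines a multigraph whose vertices are the blocks. For $A_1,\dots,A_q\in\mathcal H$, let $t_\Gamma(A)$ be the sum of $\prod_uA_u(i_u,i_u')$ over all labelings of the blocks by $\{1,\dots,n\}$. It vanishes if $\Gamma$ has a loop or a singleton block.

Let $t^\circ_\Gamma$ be the same sum over injective labelings. Then
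$$E\prod_u\langle A_u,\pi B_u\rangle=\sum_\tau\frac{t_\tau^\circ(A)t_\tau^\circ(B)}{(n)_{|\tau|}}=\sum_{\Gamma,\Gamma'}w(\Gamma,\Gamma')t_\Gamma(A)t_{\Gamma'}(B).$$
The second equality is Möbius inversion on the partition lattice, with
$$w(\Gamma,\Gamma')=\sum_{\tau\le\sigma}\frac{\mu(\tau,\Gamma)\mu(\tau,\Gamma')}{(n)_{|\tau|}},\qquad\sigma=\Gamma\wedge\Gamma'.$$
Here $\tau\le\sigma$ means that $\tau$ refines $\sigma$. Hence $|w(\Gamma,\Gamma')|\le Cn^{-|\sigma|}$ and $w(\Gamma,\Gamma)=n^{-|\Gamma|}\{1+O(1/n)\}$.

Each pairing of the edges corresponds to $2^{q/2}$ partitions that consist of disjoint double edges. By (2.1), the terms in which $\Gamma=\Gamma'$ has this form give the sum over pairings in (b), with error $O(\bar x^2/n)$.

*A bound for each term.* Assume that $\Gamma$ and $\Gamma'$ have no loops or singletons. By (2.2), $|c_r(a,b)|\le C\varphi_j(a)\varphi_j(b)$ for $r\in I_j$, where $\varphi_j=1_{\Omega_j}+2^j/n$. Since $\varphi_j\le2$ and $\sum_a\varphi_j(a)\le5\cdot2^j$,
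$$|t_\Gamma(c_{r_1},\dots,c_{r_q})|\le C\prod_{\beta\in\Gamma}2^{\min_\beta j}.$$
Put $f_\beta(j)=\min_\beta j-\frac12\sum_\beta j$. The contribution of $(\Gamma,\Gamma')$ to $E\prod h_u$ is bounded by $C$ times the sum, over all cells $(j_u,k_u)$, of
$$n^{q-|\sigma|}\prod_ux_u\prod_{\beta\in\Gamma}2^{f_\beta(j)}\prod_{\beta\in\Gamma'}2^{f_\beta(k)}.\tag{S.2}$$

Levels are positive. So for a block $\beta$ of $\Gamma$ or $\Gamma'$, we have $f_\beta\le\sum f_{\beta'}$, where $\beta'$ runs over the non-singleton blocks of $\sigma$ inside $\beta$. Also, for a non-singleton block $\beta$ of $\sigma$, the minimum level is at most the average level minus $1/q$ times the range. This gives
$$n^{|\beta|/2-1}2^{f_\beta(j)+f_\beta(k)}\le2^{-\mathrm{osc}_\beta/q}\prod_{u\in\beta}\theta_u^{-(1/2-1/|\beta|)}.$$

Let $s$ be the number of singletons of $\sigma$. Let $b_u\in(0,1]$ be the sum of $1/\max(2,|\beta|)$ over the two blocks of $\sigma$ that contain the ends of $u$. Then (S.2) is at most
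$$n^{-s/2}\prod_u\rho_u^{1-b_u}x_u^{b_u}\prod_{\beta\in\sigma}2^{-\mathrm{osc}_\beta/q}.\tag{S.3}$$

*Case 1: $s\ge1$.* We have $\sum b_u=s/2+\#\{\beta:|\beta|\ge2\}$. This is at least two, because $q\ge2$ and there are no loops. There are $O((\log n)^{2q})$ choices of cells, so the contribution is at most $Cn^{-1/3}\bar x^2$.

*Case 2: $s=0$.* The sum of (S.3) factors over the connected components of $\sigma$. In a component with $\nu\ge2$ vertices, $\sum b_u=\nu$. Since $x_u\le\rho_u$, we may replace $b_u$ by $b_u'=2b_u/\nu$. Then $\prod x_u^{b'_u}\le\sum x_u^2$ by the arithmetic–geometric mean inequality. By connectedness, $\sum_\beta\mathrm{osc}_\beta$ is at least the oscillation of the whole component. So each component contributes at most $C\bar x^2$, which completes the proof of (a).

If a component has at least three edges, then $b'_u\le2/3$ for each of them. Its bound thus improves by the factor $\varepsilon^{1/3}$ when one of its arrays has $\rho(\gamma_u)\le\varepsilon$. Under either hypothesis of (b), this handles every $\sigma$ except disjoint unions of double edges.

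*Case 3: $\sigma$ consists of disjoint double edges and, say, $\Gamma\ne\sigma$.* Some block $\beta$ of $\Gamma$ merges vertices of different double edges. The inequality $f_\beta\le\sum f_{\beta'}$ then has slack at least $\min_{\beta'}j$, for any one merged vertex $\beta'$ of our choice.

Choose $\beta'$ on a double edge, say $\{1,2\}$, with $\rho(\gamma_1)\le\varepsilon$. That double edge contributes at most
$$\sum x_1x_2\,2^{-\mathrm{osc}/q}\,2^{-\min(j_1,j_2)}\le C\varepsilon\sum_{j,k}\theta_{jk}2^{-j/(2q)}\le C\varepsilon,$$
since $\sum_k\theta_{jk}\le C(j+1)$. The other double edges contribute at most $C\bar x^2$ together. This proves (b). ∎

**Corollary S.4.** *Let $\gamma$ be an $\mathcal O$-measurable system with $|\gamma|\le C$.*

*(a) If $\rho(\gamma)\le K$, then each moment of $T(\gamma)$ is bounded uniformly in $n$.*

*(b) If $\rho(\gamma)\to0$ and $\operatorname{var}(T(\gamma)\mid\mathcal O)\to\sigma^2$ in probability, for a constant $\sigma^2$, then $T(\gamma)\stackrel d\to N(0,\sigma^2)$.*

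*Proof.* Conditional cumulants add over the pairs $(l,m)$. By Lemma S.3(a), each cumulant of $h_{\gamma^{lm}}$ is $O(|\gamma^{lm}|^2)$, which gives (a). By Lemma S.3(b), those of order at least three are $O(\{\rho(\gamma)^{1/3}+n^{-1/3}\}|\gamma^{lm}|^2)$ when $\rho(\gamma)\le1$. The method of moments, applied along almost surely convergent subsequences, gives (b). ∎

### S.4 Positivity of the third moment

For $0<\eta\le1/6$, call $(r,s)$ *$\eta$-exceptional* if
$$\min(r^*,s^*)=2\quad\text{and}\quad\max(r^*,s^*)>(1/2-\eta)n.$$
Let $x^\eta_{jk}$ be the part of $x_{jk}$ that comes from non-exceptional entries.

**Lemma S.5.** *For $n\ge n_0(\eta)$, the moment $Eh_\gamma^3$ is nondecreasing in every entry of $\gamma$, and*
$$Eh_\gamma^3\ge c_\eta\sum_{j,k}(x^\eta_{jk})^3/\theta_{jk}.$$

*Proof. Reduction to one pair of cuts.* Let $t$ be a permutation invariant trilinear form on $\mathcal H$, and let $r_1\le r\le r_3$. Average over the permutations of $\{1,\dots,r\}$, and then over those of its complement. This gives
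$$t(c_{r_1},c_r,c_{r_3})=\frac{(r_1)_2(n-r_3)_2}{(r)_2(n-r)_2}\,t(c_r,c_r,c_r).$$
Apply this identity to each of the two triples in $E\prod_{u=1}^3\langle c_{r_u},\pi c_{s_u}\rangle$. That expectation becomes a positive multiple of
$$m(r,s)=E\langle c_r,\pi c_s\rangle^3,$$
where $r$ and $s$ are the medians of the triples. The multiple is at least $c$ if each triple has a common level and side.

*Interpolation.* For fixed $s$, $m(r,s)$ is the third moment of $\sum_{a\ne b\in S}c_s(a,b)$, where $S$ is a uniform $r$-subset. It is therefore a polynomial in $r$ of degree at most six. It vanishes at $r=0,1$ and is invariant under $r\mapsto n-r$.

Let $r_0=\lfloor n/2\rfloor$. By (2.4), the ratio $\chi(r,s)=m(r,s)/(\|c_r\|^2\|c_s\|^2)$ is thus affine in
$$\lambda_r=\frac{(r-2)(n-r-2)}{(r_0-2)(n-r_0-2)}\in[0,1].$$
By symmetry it is also affine in $\lambda_s$. So it is determined by its values at $r,s\in\{2,r_0\}$.

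By (2.2),
$$m(2,s)=\frac{8\|c_s\|^2}{(n)_2\{(n-1)_2\}^2}\Big[\{(s)_2\}^2+\{(n-s)_2\}^2-2(s-1)^2(n-s-1)^2\Big].$$
The bracket is nonnegative, because its first two terms sum to at least $2(s)_2(n-s)_2$. Hence $\chi(2,r_0)\ge0$, and the same formula gives $\chi(2,2)\sim4/n^2$.

By (2.3),
$$\langle c_{r_0},\pi c_{r_0}\rangle=(N-EN)^2-\operatorname{var}N+O(1)(N-EN).$$
Here $N$ is hypergeometric with variance asymptotic to $n/16$, and its standardized moments converge to the normal ones. So $m(r_0,r_0)\sim8(n/16)^3$ and $\chi(r_0,r_0)\sim1/(2n)$. Consequently
$$\chi(r,s)\ge c\{(1-\lambda_r)(1-\lambda_s)n^{-2}+\lambda_r\lambda_sn^{-1}\}\ge0,\tag{S.4}$$
which proves the monotonicity.

*The lower bound.* Let $(r,s)$ be non-exceptional. If $r^*,s^*\ge3$ and $r^*s^*\ge n$, the second term of (S.4) is at least $cr^*s^*/n^3$. Otherwise $r^*s^*\le n$ and $r^*,s^*\le(1/2-\eta)n$, so the first term is at least $c_\eta n^{-2}$. In both cases
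$$d^{3/2}m(r,s)\ge c_\eta8^{j+k}/\theta_{jk},\qquad(r,s)\in I_j\times I_k.$$

The non-exceptional part of a cell is a union of at most twelve products of intervals with fixed sides. Each such product is closed under coordinatewise medians. In the expansion of $Eh_\gamma^3$, keep only the triples that lie in the heaviest product of one cell. This gives the bound. ∎

### S.5 Proof of Theorem 3.1

In this section $x$ and $\rho$ refer to the cells of $\hat\gamma$, and sums run over all pairs and cells. Put $\psi(x,\theta)=x^2\min(1,x/\theta)$ and $\Lambda_n'=\sum\psi(x,\theta)$.

We first show that $\Lambda_n\asymp\Lambda_n'$ on $\{\Sigma>0\}$. Since $R_{lj}=\sum_{i\ge j}\sum_{r\in I_i}g_{lr}$,
$$y_{jk}=\frac\Sigma B\sum_{u,v\ge0}2^{-u-v}x_{j+u,k+v}.$$
Young's inequality and $|\hat\gamma|\asymp1$ give $\Sigma\asymp B$. Thus
$$cx_{jk}\le y_{jk}\le C\max_{u,v\ge0}2^{-2(u+v)/3}x_{j+u,k+v}.$$
As $\theta_{j+u,k+v}\le2^{u+v}\theta_{jk}$, it follows that
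$$c\,\psi(x_{jk},\theta_{jk})\le\psi(y_{jk},\theta_{jk})\le C\sum_{u,v\ge0}2^{-u-v}\psi(x_{j+u,k+v},\theta_{j+u,k+v}).$$
Summing proves the claim.

**Sufficiency.** Suppose that $\Lambda_n\to0$ in probability. Then $P(\Sigma=0)\to0$. Choose $\varepsilon_n\to0$ with $\Lambda_n/\varepsilon_n\to0$ in probability. By Lemma S.1(a), the cells with $\rho>\varepsilon_n$ contribute a part of $T$ with conditional variance at most $C\Lambda_n/\varepsilon_n$. Corollary S.4(b) applies to the rest with $\sigma^2=1$. Lemma S.2 completes the argument.

**Necessity.** Suppose that $\hat D_n\stackrel d\to N(0,1)$. Then $T\stackrel d\to N(0,1)$, and $P(\Sigma=0)\to0$ because the limit has no atom. Let $T_K$ be the part of $T$ from the cells with $\rho\le K$. Note that
$$\sum_{\rho>K}x\theta=\sum_{\rho>K}x^2/\rho\le C/K\qquad\text{for all }K>0.\tag{S.5}$$

*Step 1: $ET_K^3\to0$ for every $K$.* For large $K$, the inequality $\rho>K$ forces $\theta<1$. Let $Y$ be the sum, over the pairs $(l,m)$, of the negative parts of their contributions to $T-T_K$. Apply Lemma S.1(b) and (c), the bound (S.5), and Rosenthal's inequality for independent nonnegative variables. They give
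$$T_K\le T+Y,\qquad EY^4\le C/K.$$

Let $[z]_M$ denote $z$ clipped to $[-M,M]$. Then
$$T_K^3\le[T]_M^3+3Y(|[T]_M|+Y)^2+T_K^4/M.$$
We have $E[T]_M^3\to0$ and $\limsup E[T]_M^4\le3$. Also $ET_K^4$ is bounded, by Corollary S.4(a). Let $n\to\infty$ and then $M\to\infty$. Hölder's inequality gives $\limsup ET_K^3\le CK^{-1/4}$.

By Lemma S.5, $ET_K^3$ is nonnegative and nondecreasing in $K$. It therefore tends to zero for each $K$.

*Step 2: removing the non-exceptional large jumps.* Fix $\varepsilon$, $\eta$ and $K$. Cauchy–Schwarz, (S.5) and Lemma S.5 give
$$E\sum_{\varepsilon<\rho\le K}(x^\eta)^2\le\Big(\frac C\varepsilon\,E\sum_{\rho\le K}\frac{(x^\eta)^3}{\theta}\Big)^{1/2}\to0.$$
The left side still tends to zero along sufficiently slow sequences $\varepsilon_n,\eta_n\to0$ and $K_n\to\infty$.

Write $\hat\gamma=\gamma_1+\gamma_2+\gamma_3$, where

- $\gamma_1$ consists of the cells with $\rho\le\varepsilon_n$;
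- $\gamma_2$ consists of the $\eta_n$-exceptional entries of the other cells;
- $\gamma_3$ is the remainder.

The part of $T(\gamma_3)$ with $\rho\le K_n$ tends to zero in $L^2$. The rest tends to zero in $L^1$, by (S.5) and Lemma S.1(b). Hence $T(\gamma_1+\gamma_2)\stackrel d\to N(0,1)$.

*Step 3: the exceptional entries.* These produce nearly symmetric signs, so we use the fourth cumulant. For each pair they occupy at most four cells, all with $2^{j+k}\asymp n$.

Move each entry of $\gamma_2$ to the nearest of $(2,r_0)$, $(n-2,r_0)$, $(r_0,2)$ and $(r_0,n-2)$. Call the result $\gamma_2'$. By (2.4), $\|c_s-c_{r_0}\|=o(n)$ uniformly for $s^*>(1/2-\eta_n)n$. Thus $T(\gamma_2)-T(\gamma_2')$ has conditional variance $o(1)$, uniformly in the data.

So $U=T(\gamma_1+\gamma_2')$ tends to $N(0,1)$. Since $\rho(\gamma_1+\gamma_2')\le C$, Corollary S.4(a) shows that all its moments converge too. Let $V=\operatorname{var}(U\mid\mathcal O)$. The covariances in Lemma S.1(a) are nonnegative, so $V\le1+o(1)$. Since $EV\to1$, we get $V\to1$ in $L^2$. Writing $\kappa_4$ for the conditional fourth cumulant, we obtain
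$$E\kappa_4(U)=EU^4-3EV^2\to0.\tag{S.6}$$

For one pair, $h_{\gamma_2'}=\sum_{i=1}^4z_iZ_i$. Here the $Z_i$ are the standardized terms at the four positions above, and $\max_iz_i\asymp\rho(\gamma_2^{lm})$.

By (2.2), the off-diagonal entries of $c_{r_0}$ are $\pm1/4+O(1/n)$. The sign is positive when both indices lie in the same half of $\{1,\dots,n\}$. The halves containing $\pi a$ and $\pi^{-1}a$, for $a\in\{1,2,n-1,n\}$, are asymptotically eight independent fair choices. So the $Z_i$ are bounded and converge jointly to independent symmetric signs. This gives
$$\kappa_4(h_{\gamma_2'})=-\{2+o(1)\}\sum_iz_i^4.$$

By Lemma S.3(b), the mixed fourth cumulants that involve $\gamma_1$ add up to $o(1)$ over all pairs. Hence
$$\kappa_4(U)\le-c\,\rho(\gamma_2)^4+o(1),$$
with a deterministic $o(1)$. By (S.6), $\rho(\gamma_2)\to0$ in probability.

*Step 4: conclusion.* Nonnegativity of the covariances also gives
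$$c|\gamma_3|^2\le1-\operatorname{var}(T(\gamma_1+\gamma_2)\mid\mathcal O)\to0$$
in probability. Since $\psi(x+x',\theta)\le8\psi(x,\theta)+8\psi(x',\theta)$,
$$\Lambda_n'\le C\{\rho(\gamma_1+\gamma_2)+|\gamma_3|^2\}\to0$$
in probability. ∎

### S.6 Proof of Theorem 3.2

Take all medians to be zero. For an interval $I\subset(0,\infty)$, let $M_l^I$ be the matrix whose off-diagonal entries are the lengths of $I\cap(0,M^{(l)}_{ij})$. Then
$$M_l^I=\int_I\big(e_{\{i:W_i^{(l)}>t\}}+e_{\{i:W_i^{(l)}<-t\}}\big)\,dt.$$
Its projection onto $\mathcal H$ is $\pi_lv_l(I)$, where $v_l(I)=\sum_rg_{lr}(I)c_r$ and
$$g_{lr}(I)=\mathrm{Leb}\{t:|t|\in I,\ W^{(l)}_{(r)}<t<W^{(l)}_{(r+1)}\}.$$

Taking $I=(0,\infty)$ gives $a_l\le4\frac{n-1}{n-3}EM_l^2$. For a given law this holds at every sample size, which proves the upper bound in (3.1). For the lower bound, restrict (2.6) to $s,t$ of the same sign and use that zero is a median.

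Let $T(I,I')=T(\gamma)$ for the system $\gamma^{lm}_{rs}=g_{lr}(I)g_{ms}(I')/\Sigma$. Write $\|\cdot\|_1$ for the sum of the entries of a matrix. Using $\sum_rg_{lr}(I)\le2|I|$ for the first bound and (S.1) for the second, we obtain
$$\rho(\gamma)\le C\big(\max_l\|v_l\|^2+n|I||I'|\big)/\Sigma,\tag{S.7}$$
$$E\big(|T(I,I')|\,\big|\,\mathcal O\big)\le\frac C{n\Sigma}\sum_l\|M_l^I\|_1\sum_m\|M_m^{I'}\|_1.\tag{S.8}$$

**Lemma S.6.** *Let $\bar a_l$ be the distance variance of $W^{(l)}$ clipped to $[-\tau,\tau]$, where $\tau=\tau_n$, and let $\bar A=\sum_l\bar a_l>0$. Suppose that*
$$\max_l\bar a_l=o(\bar A),\qquad\tau^2=o(n\bar A),\qquad\sum_l\sum_{i\ne j}(M^{(l)}_{ij}-\tau)_+^2=o_p(n^2\bar A).$$
*Then $2\hat S^2/\bar A^2\to1$ in probability and $\hat D_n\stackrel d\to N(0,1)$.*

*Proof.* Let $I=(0,\tau]$. The sample distance variance of a clipped component is $4\|v_l(I)\|^2/\{n(n-3)\}$. It is a U-statistic of order four (Lemma 2.1 of Yao, Zhang and Shao). Its kernel is its value at $n=4$, and so lies in $[0,C\tau^2]$. Its variance is therefore at most $C\tau^2\bar a_l/n$.

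These variances sum to $o(\bar A^2)$. Hence
$$\sum_l\|v_l(I)\|^2=\{1+o_p(1)\}n^2\bar A/4,\qquad\max_l\|v_l(I)\|^2=o_p(n^2\bar A).$$
The third hypothesis gives $\sum_l\|v_l-v_l(I)\|^2=o_p(n^2\bar A)$. So both statements also hold for $v_l$, which proves the claim about $\hat S$. Moreover,
$$\operatorname{var}(T-T(I,I)\mid\mathcal O)\le C\Sigma^{-2}\sum_l\|v_l-v_l(I)\|^2\sum_m\|v_m\|^2=o_p(1).$$
By (S.7), Corollary S.4(b) applies to $T(I,I)$ with $\sigma^2=1$. Now use Lemma S.2. ∎

Under Assumption L, take $\tau^2=\varepsilon_nnA$, where $\varepsilon_n\to0$ so slowly that $\sum_lE(M_l-\tau)_+^2=o(A)$. Minkowski's inequality gives $\bar A\sim A$, and (2.6) gives $\bar a_l\le a_l$. Thus Lemma S.6 applies. Since $S^2\sim A^2/2$, Theorem 3.2 follows. ∎

### S.7 Proof of Theorem 3.3

Take $\mu=0$ and write $M=M_1$. Then $G(t)^2/2\le P(M>t)\le G(t)^2$.

**Part (i), sufficiency.** Condition (3.2) implies $L(x)=x^{o(1)}$ and $L(x^4)\sim L(x)$. We apply Lemma S.6 with $\tau=(np)^{1/3}$. By (3.1), $\bar A\asymp pL(\tau)$, so its first two hypotheses hold.

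The probability that some $M^{(l)}_{ij}$ exceeds $\tau^4$ is at most
$$n^2pG(\tau^4)^2\le2n^2pL(\tau^4)/\tau^8\to0.$$
Also
$$E\{\min(M,\tau^4)-\tau\}_+^2\le2\{L(\tau^4)-L(\tau)\}=o(L(\tau)).$$
Together these give the third hypothesis.

**Part (i), necessity.** Take $p=\lfloor\log n\rfloor$. By Theorem 3.1, $\Lambda_n\to0$ in probability. Split $\sum_j4^jR_{lj}^2=\xi_l+\xi_l'$, where $\xi_l$ collects the terms with $2^j\le n^{0.4}$. When $2^j,2^k\le n^{0.4}$ we have $\theta_{jk}\le n^{-0.2}$, and so $\psi(y,\theta_{jk})\ge y^2-n^{-0.4}$. Therefore
$$\Lambda_n\ge\frac{\sum_{l<m}\xi_l\xi_m}{\sum_{l<m}(\xi_l+\xi_l')(\xi_m+\xi_m')}-o(1).\tag{S.9}$$

Let $Q(u)=\inf\{t\ge0:G(t)\le u\}$, and put
$$\Psi(z)=\int_{1/z}^1uQ(u)^2du=\int_0^\infty t\{G(t)^2-z^{-2}\}_+dt.$$
By Chernoff's bound, the following hold for all $l$ and $r=2^j$ with probability tending to one:
$$R_{lj}\le2Q(r/(2n))\ \text{ if }r\ge n^{0.1},\qquad R_{lj}\ge Q(4r/n)\ \text{ if }n^{0.1}\le r\le n^{0.4}.$$
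For the lower bound, note that one of the two closed tails beyond $Q(4r/n)$ has probability at least $2r/n$. The opposite closed half-line from zero has probability at least $1/2$.

Summing over $j$ gives
$$\xi_l'\le Cn^2\Psi(n^{0.7}),\qquad\xi_l\ge cn^2\{\Psi(n^{0.8})-\Psi(n^{0.7})\}.$$
Thus (S.9) forces $\Psi(n^{0.8})\sim\Psi(n^{0.7})$. By monotonicity and iteration, $\Psi(z^6)\sim\Psi(z)$ and $\Psi(z)=z^{o(1)}$.

If $G(x)>x^{-1/2}$, then $\Psi(2x^{1/2})\ge3x/8$, which is impossible for large $x$. So $G(x)\le x^{-1/2}$ eventually, and then
$$\Psi(x^{1/2})\le L(x)\le L(x^2)\le\Psi(x^3)+x^{-2}.$$
This proves (3.2).

**Part (ii).** Here $P(M>t)\sim\kappa t^{-2}$, where $\kappa=\kappa_+^2+\kappa_-^2$. Put
$$N=n\sqrt p,\qquad Z=2\kappa n^2p\log N,\qquad\omega=\lim\frac{\log(np)}{\log N}=2-\frac2{2+\delta}.$$
Fix an integer $\nu$. Cut $(0,\infty)$ at the points $N^{a/\nu}$, $1\le a\le\nu$, into the intervals $J_1,\dots,J_\nu$ and $J_\infty=(N,\infty)$. We claim that, in probability and for $a,b\le\nu$,
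$$\frac1Z\sum_l\langle v_l(J_a),v_l(J_b)\rangle\to\frac{1\{a=b\}}\nu,\qquad\frac1Z\sum_l\|v_l(J_\infty)\|^2\to0,\qquad\frac{\max_l\|v_l\|^2}Z\to0.\tag{S.10}$$

We first treat the matrices before projection. Integrating the tail gives $E\|M_l^{J_a}\|^2\sim Z/(p\nu)$, and $E\langle M_l^{J_a},M_l^{J_b}\rangle=O(n^2)$ for $a\ne b$. For $\bar M_{ij}=\min(M^{(l)}_{ij},N)$, the bound $G(t)\le C/t$ gives
$$E\bar M_{12}^4\le CN^2,\qquad E\bar M_{12}^2\bar M_{13}^2\le CE\min(|X|,N)^2\le CN.$$
Hence
$$\sum_l\operatorname{var}\|M_l^{J_a}\|^2\le Cp(n^2N^2+n^3N)=o(Z^2).$$
This controls both the sum and the maximum over $l$.

Projection removes at most $\frac2{n-2}\sum_iA_{i\cdot}^2$ from the squared norm of a matrix $A$. Also $E\bar M_{12}\bar M_{13}\le CE\log^2(2+|X|)<\infty$. So the expected loss for $M_l^{J_a}$ is $O(n\log N+n^2)=o(Z/p)$.

Finally, for $K\ge2$, the probability that some $M^{(l)}_{ij}$ exceeds $KN$ is at most $C/K^2$. Moreover $E\{\min(M,KN)-N\}_+^2\le C\log K$. So $\sum_l\|M_l^{J_\infty}\|^2=O_p(n^2p)=o_p(Z)$. This proves (S.10).

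It follows that $2\Sigma^2/Z^2\to1$ in probability, and that the terms of $T$ involving $J_\infty$ are negligible. By (2.1) and (S.10), for every symmetric set $\mathcal A\subset\{1,\dots,\nu\}^2$,
$$\operatorname{var}\Big(\sum_{(a,b)\in\mathcal A}T(J_a,J_b)\,\Big|\,\mathcal O\Big)\to\frac{|\mathcal A|}{\nu^2}$$
in probability. We divide the pairs $(a,b)$ into three such sets.

- If $a+b\le\omega\nu-1$, then (S.7) gives $\rho\le o_p(1)+O_p(N^{\omega-1/\nu}/(np))=o_p(1)$. By Corollary S.4(b), the sum of these terms is asymptotically normal.
- If $a+b\ge\omega\nu+3$, use $E\|M_l^{J_a}\|_1\le Cn^2N^{-(a-1)/\nu}$. Then (S.8) gives $T(J_a,J_b)=O_p(npN^{-\omega-1/\nu})=o_p(1)$.
- The remaining $O(\nu)$ pairs have total limiting conditional variance $O(1/\nu)$.

Let $n\to\infty$ and then $\nu\to\infty$. The limit of $T$ is centered normal, and its variance is the area of $\{(u,v)\in[0,1]^2:u+v\le\omega\}$. This area is
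$$1-\frac{(2-\omega)^2}2=1-\frac2{(2+\delta)^2}.$$
Lemma S.2 transfers the limit to $\hat D_n$.

**Part (iii).** Choose $b=b_n$ with $n^2pG(b)^2\to1$. For each fixed $\varepsilon>0$, regular variation and Karamata's theorem give
$$\limsup n^2pP(M>\varepsilon b)\le\varepsilon^{-2\alpha},\qquad\limsup\frac{n^2p\,E\min(M,\varepsilon b)^2}{b^2}\le C\varepsilon^{2-2\alpha}.$$
So the largest $M^{(l)}_{ij}$ is $O_p(b)$, and only $O_p(1)$ of them exceed $\varepsilon b$. With $I=(\varepsilon b,\infty)$, it follows that
$$\sum_l\|v_l\|^2=O_p(b^2),\qquad\sum_l\|M_l^I\|_1=O_p(b).$$

Next, $\|v_l\|\ge cR_{l1}$ and $P(R_{l1}>t)\ge c\min\{1,n^2G(t)^2\}$. For the second inequality, require two observations from one half of the sample to lie in the heavier tail beyond $t$. Require two from the other half to lie in the opposite closed half-line from zero.

Consequently, the probability that at least two components have $R_{l1}>\varepsilon b$ tends to one as $n\to\infty$ and then $\varepsilon\to0$. Thus $b^2/\Sigma=O_p(1)$.

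Now (S.8) gives $T(I,I)=O_p(1/n)$ for fixed $\varepsilon$. The conditional variance of $T-T(I,I)$ is at most
$$C\Sigma^{-2}\sum_l\|v_l((0,\varepsilon b])\|^2\sum_m\|v_m\|^2.$$
This tends to zero in probability as $n\to\infty$ and then $\varepsilon\to0$. Hence $T\to0$ in probability, and Lemma S.2 gives the same for $\hat D_n$. ∎
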